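# A Critical Angle for Fixed Points beyond Pseudocontractive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-mapping $S$ of a closed convex subset $C$ of a real Hilbert space is pseudocontractive when each increment of $I-S$ makes an angle of at most $90^\circ$ with the increment of the argument. We study Lipschitz mappings for which this angle is at most $\theta$, where $90^\circ\le\theta<180^\circ$. The viscosity equation with a constant anchor remains uniquely solvable, and we ask whether a bounded solution path forces a fixed point. We prove that it does for $\theta\le140.4^\circ$, and for $\theta\le147.5^\circ$ when $C$ is the whole space. We then construct counterexamples on $\ell^2$ with $\theta=165.6^\circ$ and on a bounded closed convex subset of $L^2$ with $\theta=179.8^\circ$. In each setting there is therefore a critical angle strictly between $90^\circ$ and $180^\circ$; its exact value is left open. For infinite families of retractions onto nested Lipschitz graphs, the critical angle is exactly $150^\circ$. Convergence of the path itself can fail for every $\theta>90^\circ$.

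## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. For $S:C\to C$, write $A=I-S$ and $F(S)=\{x\in C:Sx=x\}$. Following Browder and Petryshyn [1], $S$ is $k$-strictly pseudocontractive, $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|Ax-Ay\|^2,\quad\forall x,y\in C,\tag{1.1}$$
and pseudocontractive if
$$\langle Ax-Ay,x-y\rangle\ge0,\quad\forall x,y\in C.\tag{1.2}$$

Viscosity methods originate in the equation
$$z_t=tx+(1-t)Sz_t,\quad 0<t<1,\tag{1.3}$$
with an anchor $x\in C$. For a Lipschitz pseudocontraction, a bounded path $\{z_t\}$ converges strongly to a fixed point as $t\to0$; see Browder [2] and Morales and Jung [3].

Shimoji and Takahashi [4] treated infinite nonexpansive families through the $W$-mapping, which is built from the recursion
$$U_{n,i}=\tau_iT_iU_{n,i+1}+(1-\tau_i)I.\tag{1.4}$$
Che, Li, and Pan [5] carried this construction over to infinite families satisfying (1.1), coupled with an equilibrium problem. Sulaver [6] recently weakened the conditions on the weights for nonexpansive families. These results rest on two consequences of (1.2): fixed point sets are convex, and weak limits of approximate fixed points are fixed points.

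It is natural to ask how far the defining inequality can be relaxed before viscosity approximation stops detecting fixed points. For $\pi/2\le\theta<\pi$, call $S$ *$\theta$-pseudocontractive* if
$$\langle Ax-Ay,x-y\rangle\ge\cos\theta\,\|Ax-Ay\|\,\|x-y\|,\quad\forall x,y\in C.\tag{1.5}$$
This class appears when the squares are removed from (1.1). Indeed, the inequality
$$\|Sx-Sy\|\le\|x-y\|+k\|Ax-Ay\|\tag{1.6}$$
is equivalent to
$$\langle Ax-Ay,x-y\rangle\ge-k\|Ax-Ay\|\|x-y\|+\tfrac{1-k^2}{2}\|Ax-Ay\|^2.$$
So (1.6) with $k<1$ makes $S$ Lipschitz and gives (1.5) with $\cos\theta=-k$. Conversely, if $S$ is Lipschitz and satisfies (1.5), and $-\cos\theta<k<1$, then $I-sA$ satisfies (1.6) for small $s>0$.

Angle conditions of this kind occur in the scaled relative graphs of Ryu, Hannah, and Yin [7] and, for derivatives in finite dimensions, in Kovalev and Onninen [8]. For linear $S$, Kato's ergodic theorem [9] gives convergence of (1.3) for every $\theta<\pi$. A mapping that is nonexpansive for an equivalent norm on $H$ satisfies (1.5) for some $\theta<\pi$. If $C$ is bounded, the recent theorem for reflexive spaces [10] gives it a fixed point, however large that angle is. Both facts suggest that every angle below $\pi$ might suffice. With no angle restriction, even approximate fixed points can be absent, as Lin and Sternfeld showed [11].

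Other extensions of monotonicity retain convexity of the zero set [12], or assume a zero and demiclosedness in order to prove convergence [13]. For $\theta>\pi/2$, condition (1.5) gives neither convexity nor demiclosedness. The closest analogue that we know is the theory of mappings with uniformly Lipschitz iterates. There Lifshitz obtained fixed points for constants below $\sqrt2$, and Baillon gave a counterexample with constant $\pi/2$; see [14]. In our setting the corresponding constant is $1/\sin\theta$, so $\sqrt2$ corresponds to $135^\circ$.

We show that existence persists well beyond $90^\circ$ but fails before $180^\circ$. For Lipschitz mappings with a bounded sequence of (common) approximate fixed points, the results are as follows.

| Setting | A fixed point exists if | There is a counterexample if |
|---|---|---|
| One mapping, $C$ bounded | $\sin\theta>2/\pi$ | $\sin\theta<1/201$ |
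| One mapping, $C=H$ | $\lvert\cot\theta\rvert<\pi/2$ | $\sin\theta<1/4$ |
| Decreasing infinite family, $C=H$ | $\lvert\cot\theta\rvert<\pi/2$ | $\theta\ge5\pi/6$ |
| Retractions onto nested Lipschitz graphs | $\theta<5\pi/6$ | $\theta\ge5\pi/6$ |

The families in the last two rows are defined in Sections 2 and 3. Only in the last row is the critical angle determined exactly.

## 2. Preliminaries

From now on $\pi/2\le\theta<\pi$ and $L=1/\sin\theta$. Weak convergence is denoted by $\rightharpoonup$.

An *approximating sequence* for $S$ is a bounded sequence $\{z_j\}\subset C$ with $\|z_j-Sz_j\|\to0$. A family $\{S_i\}_{i\ge1}$ is *decreasing* if every approximating sequence for $S_{i+1}$ is also one for $S_i$. A single mapping is the special case $S_i=S$.

We use one elementary fact about curves. If a curve stays in $\{\|y\|\ge a\}$, $a>0$, and its endpoints make an angle $\alpha$, then its length is at least $a\alpha$. To see this, project the curve onto the ball of radius $a$.

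**Lemma 2.1** (see [15]). *Let $r:C\to[0,\infty)$ be continuous, $x_0\in C$, and $\delta>0$. There is $x\in C$ such that $\delta\|x-x_0\|\le r(x_0)$ and $r(y)\ge r(x)-\delta\|y-x\|$ for all $y\in C$.*

**Lemma 2.2.** *A mapping $S$ is $\theta$-pseudocontractive if and only if*
$$\|x-y\|\le L\|x-y+\lambda(Ax-Ay)\|,\quad\forall x,y\in C,\ \lambda\ge0.\tag{2.1}$$

*Proof.* If nonzero vectors $u,v$ make an angle $\alpha$, then $\inf_{\lambda\ge0}\|u+\lambda v\|$ equals $\|u\|$ for $\alpha\le\pi/2$ and $\|u\|\sin\alpha$ otherwise. □

The next lemma is the usual continuation argument for resolvents.

**Lemma 2.3.** *Let $S:C\to C$ be Lipschitz and $\theta$-pseudocontractive. For $x\in C$ and $\lambda>0$, the equation $z+\lambda Az=x$ has a unique solution $z=J_\lambda x$ in $C$. Moreover:*

1. *$J_\lambda$ is $L$-Lipschitz, and $J_\lambda x$ is continuous in $\lambda$.*
2. *$\{J_\lambda x:\lambda>0\}$ is bounded if and only if $S$ has an approximating sequence.*

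*Proof.* Uniqueness and the Lipschitz bound follow from (2.1). For small $\lambda$, the mapping $z\mapsto(x+\lambda Sz)/(1+\lambda)$ is a contraction of $C$.

Suppose that $J_\mu$ is defined on $C$ and that $0\le\tau\le1/(2L)$. Then
$$z\longmapsto J_\mu((1-\tau)x+\tau z)\tag{2.2}$$
is a $\frac12$-contraction of $C$. Its fixed point solves the equation with $\lambda=\mu/(1-\tau)$. Repeating this step reaches every $\lambda$.

By (2.1), $\|J_\lambda x-J_\mu x\|\le L|\lambda-\mu|\|AJ_\mu x\|$, which gives continuity. Likewise,
$$\|J_\lambda x-z\|\le L\|x-z-\lambda Az\|,\quad\forall z\in C.\tag{2.3}$$
Inserting an approximating sequence in (2.3) bounds the path. The converse follows from $AJ_\lambda x=(x-J_\lambda x)/\lambda$. □

The solution of (1.3) is $z_t=J_{(1-t)/t}\,x$.

Our counterexamples are built from mappings $E,P,\Gamma$ with the following properties.

- **(A1)** $E$ is a linear isometry of $H$ with $E^{*n}x\to0$ for all $x$, and $P$ is a bounded linear operator with $PE=I$.
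- **(A2)** $E,E^*,P,\Gamma$ map $C$ into $C$, and $\Gamma$ is $\ell$-Lipschitz with $\ell\ge1$.
- **(A3)** $P\Gamma u=u$ and $\Gamma\Gamma u=E\Gamma u$ for $u\in C$.
- **(A4)** $\inf_{u\in C}\|\Gamma u\|>0$.

We write $\Lambda=\ell\|P\|$, so that $1\le\|P\|\le\Lambda$ and $\ell\le\Lambda$.

The first construction below modifies the shift examples of Kakutani and Baillon [14]; the new ingredient is the oblique left inverse $P$. The second uses a splitting of the interval in the spirit of Alspach [16].

**Lemma 2.4.** *For $C=H=\ell^2$, conditions (A1)–(A4) can be satisfied with $\Lambda=2$.*

*Proof.* Define isometries by $Ee_n=e_{2n}$ and $Ve_n=e_{2n+1}$ for $n\ge1$. With $m=\max\{1-\|u\|^2,0\}$, put
$$P=E^*-\frac{V^*}{\sqrt3},\qquad \Gamma u=\Big(1+\frac m2\Big)Eu+\frac{\sqrt3}{2}mVu+m^{3/2}e_1.$$
Then (A1) holds, $\|P\|=2/\sqrt3$, and $P\Gamma=I$. For $\|u\|\le1$,
$$\|\Gamma u\|^2=(1-m)(1+m+m^2)+m^3=1.$$
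For $\|u\|\ge1$ we have $\Gamma u=Eu$. This gives (A3) and (A4).

Let $0<\|u\|<1$. The derivative of $\Gamma$ in a unit direction orthogonal to $u$ has squared norm $1+m+m^2\le3$. In the direction $u/\|u\|$, its squared norm is
$$1+(3m-2)+(3m-2)^2+9m(1-m)=3.$$
These two derivatives are orthogonal. Hence we may take $\ell=\sqrt3$. □

**Lemma 2.5.** *For $H=L^2[0,1]$ and $C=\{u:|u|\le1\text{ a.e.}\}$, conditions (A1)–(A4) can be satisfied with $\Lambda^2=201$.*

*Proof.* Write $f=(f_0,f_1,f_2)$, where $f_i(s)=f((i+s)/3)$. Put $Eu=(u,u,-u)$ and $Pf=f_0$. Then $\|P\|=\sqrt3$ and $E^*f=(f_0+f_1-f_2)/3$. All three operators preserve $C$. Some power of $E^*$ turns any given triadic step function into a constant, and $E^*1=1/3$. Thus (A1) follows by density.

For $|a|\le1$ and $0\le d\le1$, define
$$g_d(a)=\begin{cases}a+d(1-a),&a\ge0,\\ \max\{a,2a+d\},&a\le0.\end{cases}$$
Then $|g_d(a)|\le1$, $g_0(a)=a$, and
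$$|g_d(a)-g_{d'}(a')|\le2|a-a'|+|d-d'|.$$
For $a\le0$ we have $|g_d(a)|\ge|a|-d/2$. Therefore
$$|g_d(a)|+|g_d(-a)|\ge2|a|+d\left(\tfrac12-|a|\right).\tag{2.4}$$

With $d=\max\{1-8\|u\|_1,0\}$, set $\Gamma u=(u,g_d(u),g_d(-u))$. If $\|u\|_1\ge1/8$, then $\Gamma u=Eu$. Otherwise (2.4) gives
$$\|\Gamma u\|_1\ge\|u\|_1+d/8=1/8.$$
This proves (A3) and (A4). Each of the last two components of $\Gamma$ is $10$-Lipschitz in $L^2$, so we may take $\ell^2=201/3$. □

## 3. Main Results

We begin with existence.

**Theorem 3.1.** *Let $\{S_i\}$ be a decreasing family of Lipschitz $\theta$-pseudocontractive self-mappings of $C$ with a common approximating sequence. Assume one of the following:*

- *(i) $\sin\theta>2/\pi$;*
- *(ii) $C=H$ and $|\cot\theta|<\pi/2$.*

*Then $\bigcap_iF(S_i)\ne\emptyset$. Moreover, there is a constant $K=K(\theta)$ such that every $x_0\in C$ and every common approximating sequence $\{z_j\}$ satisfy*
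$$\operatorname{dist}\Big(x_0,\bigcap_iF(S_i)\Big)\le K\limsup_j\|x_0-z_j\|.$$

*Proof.* Put $k=-\cos\theta$, so that $kL=|\cot\theta|$. Let $b=1$ in case (i) and $b=k+2\delta$ in case (ii). Choose $\delta\in(0,1/4)$ so small that
$$Lb<(1-\delta)\arccos\frac{3\delta}{1-\delta},\tag{3.1}$$
and put $\varepsilon=\delta^2/(1+L)^2$. The argument has four steps.

*Step 1. We choose an anchor.*

Define $r(x)=\inf\limsup_j\|x-z_j\|$, where the infimum runs over all common approximating sequences. The function $r$ is $1$-Lipschitz. A diagonal choice gives a common approximating sequence with $\|x-z_j\|\to r(x)$. In particular, $r(x)=0$ implies $x\in\bigcap_iF(S_i)$.

Take $x$ from Lemma 2.1. It suffices to prove that $r(x)=0$, since then $K=1/\delta$ works.

Suppose that $r(x)>0$. After a translation and a dilation, $x=0$ and $r(0)=1$. Choose a common approximating sequence with $\|z_j\|\to1$ and $z_j\rightharpoonup\bar z\in C$. Then
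$$1-\delta\|\bar z\|\le r(\bar z)\le\sqrt{1-\|\bar z\|^2}\le1-\tfrac12\|\bar z\|^2,$$
and hence
$$\|\bar z\|\le2\delta.\tag{3.2}$$

*Step 2. We find resolvents that avoid a ball.*

Some $S_i$ has no approximating sequence in the ball $\|y\|\le1-\varepsilon^2$. Otherwise the decreasing property and a diagonal choice would give $r(0)\le1-\varepsilon^2$.

Fix such an $i$. Write $A=I-S_i$, and denote its resolvents by $J_\mu$. Choose $\lambda>0$ such that $\|Ay\|>3/\lambda$ for all $y\in C$ in that ball. Since $AJ_\mu w=(w-J_\mu w)/\mu$, we obtain
$$\|J_\mu w\|>1-\varepsilon^2\quad\text{whenever }\mu\ge\lambda,\ w\in C,\ \|w\|\le2.\tag{3.3}$$

*Step 3. Along a subsequence, we construct $w_j\in C$ and $\mu_j\ge\lambda$ such that*
$$\mu_j\to\mu<\infty,\qquad\limsup_j\|w_j\|\le b,\qquad\limsup_j\|J_{\mu_j}w_j-z_j\|\le\delta.\tag{3.4}$$

In case (i), take $w_j=z_j$ and $\mu_j=\lambda$, and apply (2.3).

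In case (ii), we may assume that $\|z_j\|=1$. Write
$$y_j=J_\lambda((1-\varepsilon)z_j)=z_j+\varepsilon d_j,\qquad v_j=z_j+d_j.$$
Then $\lambda Ay_j=-\varepsilon v_j$, and (2.3) gives $\limsup_j\|d_j\|\le L$. By (3.3), $\|y_j\|^2\ge1-2\varepsilon^2$. Consequently, for large $j$,
$$\langle z_j,v_j\rangle\ge1-\varepsilon\left(1+\tfrac12\|d_j\|^2\right)\ge1-\delta^2.$$

Decompose $z_j=h_jv_j/\|v_j\|+p_j$ with $p_j\perp v_j$. Along a subsequence,
$$\|v_j\|\to a\le1+L,\qquad h_j\to h,\qquad\|p_j\|\to\rho=\sqrt{1-h^2},$$
and $ah\ge1-\delta^2$.

Apply (1.5) to $y_j$ and $z_j$, and pass to the limit using $Az_j\to0$. This gives $a-h\le k\sqrt{(a-h)^2+\rho^2}$, and thus $a-h\le kL\rho$. Multiplying by $h$, we find
$$\rho^2\le hLk\rho+\delta^2.$$
If $\rho>k$, then $hL<1$, so $\rho(\rho-k)\le\delta^2$. In either case, $\rho\le k+\delta$.

Now move from $y_j$ in the direction $Ay_j$. Put
$$\mu_j=\frac{\lambda h_j}{\varepsilon\|v_j\|},\qquad w_j=y_j+\mu_jAy_j=p_j+\varepsilon d_j.$$
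Then $J_{\mu_j}w_j=y_j$; this is where $C=H$ is used. Also,
$$\mu_j\to\frac{\lambda ah}{\varepsilon a^2}\ge\frac{\lambda(1-\delta^2)}{\delta^2}>\lambda.$$
Since $\varepsilon L\le\delta$, all of (3.4) holds.

*Step 4. We compare two estimates of a length.*

For large $j$, the curve $s\mapsto J_{\mu_j}(sw_j)$, $0\le s\le1$, stays outside the ball of radius $1-\delta$, by (3.3). Its length is at most $L\|w_j\|$.

Let $\alpha_j$ be the angle between its endpoints. The initial points $J_{\mu_j}0$ converge strongly to $J_\mu0\ne0$. By (3.2) and (3.4), it follows that
$$\limsup_j\cos\alpha_j\le\frac{3\delta}{1-\delta}.$$
But $(1-\delta)\alpha_j\le L\|w_j\|$. Letting $j\to\infty$ contradicts (3.1). □

Next we show that some restriction on the angle is necessary, even for one mapping.

**Theorem 3.2.**

- *(i) If $\sin\theta<1/4$, there is a Lipschitz $\theta$-pseudocontractive mapping $S:\ell^2\to\ell^2$ that has bounded paths (1.3) and no fixed point.*
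- *(ii) If $\sin\theta<1/201$, there is a Lipschitz $\theta$-pseudocontractive self-mapping of $\{u\in L^2[0,1]:|u|\le1\text{ a.e.}\}$ that has no fixed point.*

*Proof.* Assume (A1)–(A4) and $\sin\theta<\Lambda^{-2}$. By Lemmas 2.3–2.5, it suffices to construct a Lipschitz $\theta$-pseudocontractive mapping $S:C\to C$ with an approximating sequence and no fixed point.

Put $\theta_0=\pi-\arcsin\Lambda^{-2}$, and choose $\delta\in(0,1)$ with $\theta_0+\arcsin\delta\le\theta$. Let
$$R=\Gamma P,\qquad R_n=E^nRE^{*n}.$$
By (A3), the $R_n$ are retractions with decreasing ranges. By (A1) and (A4),
$$\liminf_n\|x-R_nx\|\ge\liminf_n\|E^{*n}x-RE^{*n}x\|>0,\quad\forall x\in C.\tag{3.5}$$
We join these retractions into one family and let the size of the residual select a member. There are four steps.

*Step 1. We connect $R$ with $ERE^*$.*

Let $\varphi_\rho$ be the metric projection onto the closed ball of radius $\rho$ about $0$. For $\rho\ge0$ and $0\le\tau\le1$, define
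$$K_\rho u=u-\varphi_\rho(u-Ru),\qquad U_\rho=\Gamma K_\rho P,$$
$$P_\tau=(1-\tau)P+\tau E^*,\qquad Y_\tau=ERP_\tau.$$
The point $K_\rho u$ lies between $u$ and $Ru$, so all these mappings preserve $C$. Also $U_0=R$ and $Y_1=ERE^*$.

For $y\in C$, put $u=Py$ and $v=u-Ru$. Then
$$P(y-U_\rho y)=\varphi_\rho(v),\qquad P(y-Y_0y)=v.$$
If $\|v\|\le\rho$, then $U_\rho y=\Gamma Ru=Y_0y$ by (A3). Hence
$$\min\{\|y-U_\rho y\|,\|y-Y_0y\|\}<\rho/\Lambda\quad\Longrightarrow\quad U_\rho y=Y_0y.\tag{3.6}$$

We also have
$$\begin{aligned}\|U_\rho y-U_{\rho'}y\|&\le\Lambda|\rho-\rho'|,\\ \|Y_\tau y-Y_{\tau'}y\|&\le2\Lambda^2|\tau-\tau'|\,\|y-Y_{\tau'}y\|.\end{aligned}\tag{3.7}$$
For the second estimate, note that $R$ is $\Lambda$-Lipschitz, while $P-E^*$ has norm at most $2\Lambda$ and vanishes on the range of $E$.

*Step 2. We show that $U_\rho$ and $Y_\tau$ are $\Lambda^2$-Lipschitz and $\theta_0$-pseudocontractive.*

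Let $T$ be one of these mappings, fix $\lambda\ge0$, and put $x=y+\lambda(y-Ty)$. Write $\Delta$ for differences between quantities associated with two points $y,y'\in C$. It is enough to prove
$$\|\Delta(Ty)\|\le\Lambda^2\|\Delta x\|.\tag{3.8}$$
Indeed, $\lambda=0$ then gives the Lipschitz bound, and $y=(x+\lambda Ty)/(1+\lambda)$ gives (2.1) with constant $\Lambda^2$.

If $T=Y_\tau$, then $PP_\tau T=PP_\tau$. Hence $PP_\tau x=PP_\tau y$, and (3.8) follows from $T=E\Gamma PP_\tau$.

Let $T=U_\rho$. With $u,v$ as in Step 1, we have $v\in N:=\ker P$ and
$$K_\rho u=Ru+v-\varphi_\rho(v),\qquad Px=K_\rho u+(1+\lambda)\varphi_\rho(v).$$
Thus $\Delta(Ru)$, $\Delta(K_\rho u)$, and $\Delta(Px)$ have the same component $b$ in $N^\perp$. Denote their components in $N$ by $n_1,n_2,n_3$, respectively.

Since $\varphi_\rho$ is firmly nonexpansive, $\langle n_2-n_1,n_3-n_2\rangle\ge0$. So $n_2$ lies in the ball with diameter $[n_1,n_3]$, and
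$$\|n_2\|\le\tfrac12\big(\|n_1+n_3\|+\|n_1-n_3\|\big)\le\big(\|n_1\|^2+\|n_3\|^2\big)^{1/2}.$$
Furthermore, $\|\Delta(Ru)\|\le\ell\|P\Delta u\|=\ell\|Pb\|\le\Lambda\|b\|$. It follows that
$$\|\Delta(K_\rho u)\|^2\le\|\Delta(Ru)\|^2+\|n_3\|^2\le\Lambda^2\|\Delta(Px)\|^2.$$
Applying $\Gamma$ proves (3.8).

Both properties pass from $T$ to $E^nTE^{*n}$, because of the orthogonal decomposition
$$x-E^nTE^{*n}x=(I-E^nE^{*n})x+E^n(I-T)E^{*n}x.\tag{3.9}$$

*Step 3. We define $S$.*

Put
$$c=\frac{\delta}{2\Lambda^2},\qquad p=\frac{c}{4\Lambda},\qquad a_n=(pe^{-1/c})^n\quad(n\ge0).$$
Let $T_\varepsilon=R$ for $\varepsilon\ge1$, and let
$$T_\varepsilon=\begin{cases}E^nU_{c(a_n-\varepsilon)}E^{*n},&pa_n\le\varepsilon\le a_n,\\[2pt] E^nY_{c\log(pa_n/\varepsilon)}E^{*n},&a_{n+1}\le\varepsilon\le pa_n.\end{cases}$$
Call $\varepsilon$ *admissible* for $x$ if $\|x-T_\varepsilon x\|\le\varepsilon$.

At $\varepsilon=a_n$, the adjacent formulas both give $R_n$. At $\varepsilon=pa_n$, we have $\Lambda pa_n<c(1-p)a_n$. By (3.6) and (3.9), the two formulas therefore agree at $x$ whenever either makes $\varepsilon$ admissible. Thus admissibility is unambiguous, and so is $T_\varepsilon x$ for admissible $\varepsilon$.

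We claim that, if $\varepsilon'$ is admissible for $x$ and $\varepsilon\ge\varepsilon'$, then
$$\|T_\varepsilon x-T_{\varepsilon'}x\|\le\delta(\varepsilon-\varepsilon').\tag{3.10}$$
Within one of the defining intervals, this follows from (3.7), (3.9), and $\varepsilon'\log(\varepsilon/\varepsilon')\le\varepsilon-\varepsilon'$. It also shows that $\varepsilon$ is admissible, with strict inequality when $\varepsilon>\varepsilon'$. Chaining over finitely many intervals proves the claim.

Large values of $\varepsilon$ are admissible for $x$. By (3.5), $a_n$ is not admissible for large $n$. The intermediate value theorem, applied on one of the intervals, gives a number $\varepsilon(x)>0$ with
$$\|x-T_{\varepsilon(x)}x\|=\varepsilon(x).$$
By the strict inequality just noted, $\varepsilon(x)$ is unique and is the least admissible value. Define
$$Sx=T_{\varepsilon(x)}x.$$

Then $S$ maps $C$ into $C$ and has no fixed point. For fixed $u\in C$, the bounded sequence $z_n=E^n\Gamma u$ satisfies $R_nz_n=z_n$. Hence $\|z_n-Sz_n\|=\varepsilon(z_n)\le a_n\to0$.

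*Step 4. We verify the Lipschitz and angle conditions.*

Let $x,x'\in C$ with $\varepsilon=\varepsilon(x)\ge\varepsilon(x')=\varepsilon'$. Put
$$v=(I-S)x-(I-S)x',\qquad w=(I-T_\varepsilon)x-(I-T_\varepsilon)x'.$$
By (3.10) and the reverse triangle inequality,
$$\|v-w\|\le\delta(\varepsilon-\varepsilon')\le\delta\|v\|.$$
Therefore $\|v\|\le(1+\Lambda^2)\|x-x'\|/(1-\delta)$, so $S$ is Lipschitz.

If $v\ne0$, the angle between $v$ and $w$ is at most $\arcsin\delta$. By Step 2, the angle between $w$ and $x-x'$ is at most $\theta_0$. Hence $S$ is $\theta$-pseudocontractive. □

**Corollary 3.3.** *If $C$ is bounded and $S:C\to C$ satisfies (1.6) with $0\le k<\sqrt{1-4/\pi^2}=0.771\ldots$, then $S$ has a fixed point. For some $k<1$ and some bounded closed convex $C\subset L^2[0,1]$, this conclusion fails.*

*Proof.* Use the relation between (1.5) and (1.6), together with Lemma 2.3 and Theorems 3.1(i) and 3.2(ii). □

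*Remark 3.4.* By [10], the mapping in Theorem 3.2(ii) is not nonexpansive for any equivalent norm. The example shows that the theorem of [10] does not extend to Lipschitz mappings with uniformly Lipschitz resolvents, even in Hilbert space.

For one class of infinite families, the critical angle can be found exactly. A *graph of slope $\kappa$* is a set
$$\{b+g(b):b\in N^\perp\},$$
where $N$ is a closed subspace of $H$ and $g:N^\perp\to N$ is $\kappa$-Lipschitz. Its *retraction* is $S(b+n)=b+g(b)$, for $b\in N^\perp$ and $n\in N$.

This mapping is $\sqrt{1+\kappa^2}$-Lipschitz, and $J_\lambda=(I+\lambda S)/(1+\lambda)$. By Lemma 2.2, it is $\theta$-pseudocontractive with $|\cot\theta|=\kappa$. Conversely, letting $\lambda\to\infty$ shows that a graph with a $\theta$-pseudocontractive retraction has slope $|\cot\theta|$. Slope $\sqrt3$ thus corresponds to $\theta=5\pi/6$.

**Theorem 3.5.** *Let $F_1\supset F_2\supset\cdots$ be graphs of slope $\kappa$, possibly over different subspaces, that all meet one bounded set. If $\kappa<\sqrt3$, then $\bigcap_iF_i\ne\emptyset$. For $\kappa=\sqrt3$, the intersection can be empty in $\ell^2$.*

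*Proof.* There are three steps.

*Step 1. We give the example for $\kappa=\sqrt3$.*

Use Lemma 2.4, and let $F_n=E^n\Gamma(H)$ be the range of $R_n$. Put $N_n=\ker(PE^{*n})$. Then $x-R_nx\in N_n$, and $R_nx$ is a $2$-Lipschitz function of the component of $x$ in $N_n^\perp$. Hence $F_n$ is a graph of slope $\sqrt3$. These sets decrease and contain the unit vectors $E^n\Gamma0$. Their intersection is empty by (3.5).

*Step 2. We reduce the case $\kappa<\sqrt3$ to a planar curve.*

Suppose that the intersection is empty. The retractions $S_i$ onto $F_i$ form a decreasing family with a common approximating sequence. Steps 1 and 2 in the proof of Theorem 3.1 do not use (3.1), so they apply for every $\delta\in(0,1/4)$.

After normalization, they give a graph $F_i$ that avoids the ball of radius $1-\delta$. Replacing $z_j$ by $S_iz_j$, we also obtain points $z_j=b_j+g(b_j)$ of this graph with
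$$\|z_j\|\to1,\qquad z_j\rightharpoonup\bar z,\qquad\|\bar z\|\le2\delta.$$

Let $e=g(0)/\|g(0)\|$. The mapping
$$n\longmapsto\big(\|n-\langle n,e\rangle e\|,\ \langle n,e\rangle\big)\in\mathbb R^2$$
is nonexpansive and preserves norms. Apply it to the curves $s\mapsto g(sb_j)$, $0\le s\le1$. Let $j\to\infty$ and then $\delta\to0$, using the Arzelà–Ascoli theorem each time.

After rescaling the parameter, we obtain $\beta\in[0,1]$ and a $\kappa$-Lipschitz curve $\zeta:[0,\beta]\to\mathbb R^2$ such that
$$|\zeta(\rho)|\ge a_0(\rho):=\sqrt{1-\rho^2},\qquad\zeta(\beta)=(a_0(\beta),0),$$
with $\zeta(0)$ on the positive vertical axis. These conditions force $\beta>0$. They also give $a_0(\rho)\le a_0(\beta)+\kappa(\beta-\rho)$. Letting $\rho\uparrow\beta$ yields $\beta\le\kappa a_0(\beta)$, so $\beta<\sqrt3/2$.

*Step 3. We bound the angle swept out by $\zeta$.*

Write $\zeta=a(\cos\gamma,\sin\gamma)$ with $a=|\zeta|$. Define the increasing function $\omega:[0,\beta]\to[0,\pi/2)$ by $\sqrt3\sin\omega=\rho/a_0$. By the Cauchy–Schwarz inequality, almost everywhere,
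$$a|\gamma'|\cos\omega-a'\sin\omega\le\kappa<\sqrt3.$$
Since $a\ge a_0$ and $a_0'=-\sqrt3\sin\omega$, it follows that
$$|\gamma'|<\frac{\sqrt3\cos\omega}{a_0}+\tan\omega\,\Big(\log\frac a{a_0}\Big)'.$$
The last term has a nonpositive integral. This follows by integration by parts, because $\omega(0)=0$, $a(\beta)=a_0(\beta)$, and $\log(a/a_0)\ge0$. Therefore
$$\frac\pi2\le\int_0^\beta|\gamma'|\,d\rho<\int_0^{\sqrt3/2}\frac{\sqrt{3-4\rho^2}}{1-\rho^2}\,d\rho=\int_0^{\pi/2}\Big(2-\frac{2}{4-3\sin^2s}\Big)ds=\frac\pi2,$$
a contradiction. □

Finally, approximate fixed points can be computed at polynomial cost for every $\theta<\pi$. The scheme nests the recursion (2.2), which has the form of (1.4).

**Theorem 3.6.** *Let $S:C\to C$ be $\theta$-pseudocontractive and $M$-Lipschitz, with $M\ge1$. Put $\lambda_0=1/(9M)$ and $\tau=1/(2L)$. Define*
$$Q_0(x,z)=\frac{x+\lambda_0Sz}{1+\lambda_0},\qquad Q_{n+1}(x,z)=z^{(6)},$$
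*where*
$$z^{(0)}=z,\qquad z^{(i+1)}=Q_n\big((1-\tau)x+\tau z^{(i)},\,z^{(i)}\big).$$
*Fix $x\in C$ and assume that $D=\sup_\lambda\|x-J_\lambda x\|<\infty$. Obtain $x_n$ by applying $Q_n(x,\cdot)$ to $x$ exactly $n$ times. Then $x_n$ uses $n6^n$ evaluations of $S$, and*
$$\|x_n-Sx_n\|\le11MD\,e^{-n/(2L)}.$$
*In particular, for fixed $M,D,\theta$, a residual $\varepsilon$ costs $O(\varepsilon^{-4L})$ evaluations.*

*Proof.* Put $\lambda_n=\lambda_0(1-\tau)^{-n}$. We show by induction that
$$\|Q_n(x,z)-J_{\lambda_n}x\|\le\tfrac19\|z-J_{\lambda_n}x\|,\quad\forall x,z\in C.$$
The case $n=0$ is immediate. For the inductive step, let
$$z^*=J_{\lambda_{n+1}}x,\qquad y=J_{\lambda_n}((1-\tau)x+\tau z^{(i)}),\qquad d=\|z^{(i)}-z^*\|.$$
By (2.2), $\|y-z^*\|\le d/2$. Hence
$$\|z^{(i+1)}-z^*\|\le\tfrac19\cdot\tfrac32d+\tfrac12d=\tfrac23d,$$
and $(2/3)^6<1/9$ completes the induction. Consequently,
$$\|Ax_n\|\le D/\lambda_n+2MD\,9^{-n}\le11MD(1-\tau)^n.$$
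The cost estimate follows from $n6^n=O(7^n)$ and $2\log7<4$. □

## 4. Numerical Example

Theorem 3.1 asserts existence, and Theorem 3.6 controls residuals. Neither asserts convergence. The following example shows that $90^\circ$ is the exact limit for convergence of the path (1.3).

**Example 4.1.** Let $C=H=\mathbb R^2$ and $c>0$. Put $S=I-A$, where
$$A(\xi_1,\xi_2)=(c\,\xi_2\sin\log|\xi_2|,\ \xi_2),\qquad A(\xi_1,0)=(0,0).$$
Then $S$ is Lipschitz and $\theta$-pseudocontractive with $\theta=\pi/2+\arctan(c\sqrt2)$, and $F(S)=\mathbb R\times\{0\}$. The path with anchor $(0,1)$ is bounded and diverges.

*Proof.* *Step 1. We check the angle.* The function $\xi\mapsto\xi\sin\log|\xi|$ is $\sqrt2$-Lipschitz. Thus every increment of $A$ has the form $\Delta\xi_2\,(m,1)$ with $|m|\le c\sqrt2$. If it is nonzero, its angle with $(0,\Delta\xi_2)$ is at most $\arctan(c\sqrt2)$. The angle between $(0,\Delta\xi_2)$ and $\Delta\xi$ is at most $\pi/2$.

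*Step 2. We compute the path.* Solving (1.3) gives
$$z_t=\big(c(1-t)\sin\log(1/t),\ t\big).$$
Its cluster set as $t\to0$ is the whole segment $[-c,c]\times\{0\}$. □

**Table 1:** Values of $z_t$ at $t=e^{-n\pi/2}$ for $c=0.1$, so that $\theta\approx98.05^\circ$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\xi_1$ | 0.0792 | 0 | −0.0991 | 0 | 0.1000 | 0 | −0.1000 |
| $\xi_2$ | 0.2079 | 0.0432 | 0.0090 | 0.0019 | 0.0004 | 0.0001 | 0.0000 |
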